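\documentclass[letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\param}{\bm{\beta}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bvtil}{\widetilde{\bv}}
\newcommand{\etatil}{\tilde{\eta}}
\newcommand{\card}{\operatorname{card}}

\title{A Short Proof of Stability for Robust Conditional Gradient\\ via Explicit Mass Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

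\begin{document}
\maketitle

\begin{abstract}
The main theorem of Zhuo, Liu and Caramanis says that the Decomposition-invariant Pairwise Conditional Gradient (DICG) method converges linearly, up to an error proportional to $\psi$, when its atoms obey the $(\theta,\psi)$-Robust Atom Selection Condition. We give a one-page proof that uses no earlier lemma. It consists of a closed formula for the mass to be moved between an iterate and the optimum, followed by a single induction. We keep the original hypotheses and obtain a slightly better contraction factor, with step sizes that do not depend on $\psi$. Two coefficients in the published inequality have to be corrected, because that inequality is false as printed. We show by example that our error term and the admissible range of $\theta$ are both optimal up to a factor of $8$.
\end{abstract}

\section{Introduction}

Consider the estimation of a structured parameter
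\begin{equation}\label{eqn:problem}
\param^*=\operatorname*{argmin}_{\param}\ F(\param)
\qquad\textbf{s.t.}\quad \param\in\operatorname{conv}(\Acal)=\Mcal ,
\end{equation}
where $F$ is a population loss and $\Acal$ is a finite set of atoms. A Conditional Gradient (CG) method uses the gradient of $F$ only to choose atoms. With corrupted or heavy-tailed data every such choice is slightly wrong, and one needs to know that the mistakes do not add up.

Zhuo, Liu and Caramanis \cite{ZLC} measure these mistakes by the $(\theta,\psi)$-Robust Atom Selection Condition (RASC). Let $F$ be $\alpha_l$-strongly convex and $\alpha_u$-smooth, let $s$ be the number of atoms needed to represent $\param^*$, and let $\theta\le\alpha_l/(16\sqrt s)$. Their main theorem (``Stability for DICG method'') asserts that, for suitable step sizes and some $C_3\in(0,1)$,
\begin{equation}\label{eqn:printed}
\|\param_t-\param^*\|\le(1-C_3)^t\,\frac{2}{\alpha_l}\|\param_0-\param^*\|+\frac{\psi}{\sqrt2\,\alpha_u}.
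\end{equation}
The last line of their proof has $\sqrt{2h_0/\alpha_l}$ in place of $\frac2{\alpha_l}\|\param_0-\param^*\|$, where $h_0=F(\param_0)-F(\param^*)$.

Neither version can be proved literally, since the term $\psi/(\sqrt2\alpha_u)$ is too small whatever the step sizes. What we prove, under the same hypotheses, is
\begin{equation}\label{eqn:corrected}
\|\param_t-\param^*\|\le(1-C_3)^t\sqrt{\frac{2h_0}{\alpha_l}}+\frac{16\sqrt s\,\psi}{\alpha_l},
\qquad C_3=\frac{\alpha_l}{16\,\alpha_u sD^2},
\end{equation}
where $D$ is the diameter of $\Mcal$.

\paragraph{Contributions}
\begin{itemize}[leftmargin=*]
\item We prove \eqref{eqn:corrected} from the definitions (Theorem~\ref{thm:main}). The entire argument, including the polytope geometry and the feasibility of the iterates, is Appendix~\ref{app:main}. A version whose first term is proportional to $\|\param_0-\param^*\|$, as in \eqref{eqn:printed}, is Corollary~\ref{cor:distance}.
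\item We refute \eqref{eqn:printed}, and show that the constant $16$ in the error term of \eqref{eqn:corrected} cannot be lowered below $2$ (Proposition~\ref{prop:lower}).
\item We observe that the same induction handles the Pairwise CG (PCG) method (Appendix~\ref{app:pcg}).
\end{itemize}

\paragraph{Related work}
DICG is due to Garber and Meshi \cite{GM}; see \cite{survey} for an exposition. Their analysis rests on a mass transfer lemma: one can pass from $\param$ to $\param^*$ by moving vertex weight at most $\sqrt s\|\param-\param^*\|$. They take $s$ to be the number of nonzero entries of $\param^*$. That one may count atoms instead is known from Bashiri and Zhang \cite{BZ} and \cite[Remark~1]{Garber26}. The proof in \cite[Lemma~2]{GM}, like the recent refinement by Garber \cite[Lemma~1]{Garber26}, starts from a result of Garber and Hazan \cite[Lemma~5.3]{GH}. That result supplies a decomposition whose remainder vanishes on some coordinate of every vertex that lost weight. Wirth, Pe\~na and Pokutta \cite{WPP} give another route, through affine-invariant error bounds and facial distances. Our Lemma~\ref{lem:gap} is this known estimate with a new proof, as far as we know. The weights are given by a formula, so no special decomposition has to be shown to exist.

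The analyses above use exact atoms. The only argument we know under RASC is the one in \cite{ZLC}. It imports the descent lemma of \cite{GM}, ties the step size to the \emph{next} value of the objective, and then estimates a root of a quadratic inequality. We replace these steps by the recursion $h_{t+1}\le(1-\tau)h_t+\tau\cdot\text{error}$, familiar from the analysis of inexact vanilla CG by Freund and Grigas \cite{FG} (see also \cite{Hu}). Two further ingredients are borrowed. Induction against a geometrically decreasing envelope comes from \cite{GH,GM}, and the dyadic feasibility argument is that of \cite[Lemma~1]{GM}.

\section{Preliminary}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $x_{(j)}$ for the $j$-th entry of $\bx$, and $u_+=\max\{u,0\}$. Inequalities between vectors hold entrywise. The loss $F$ is $\alpha_l$-strongly convex and $\alpha_u$-smooth, which means that for all $\bx,\by\in\Mcal$,
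\[
\frac{\alpha_l}{2}\|\by-\bx\|^2\le F(\by)-F(\bx)-\langle\nabla F(\bx),\by-\bx\rangle\le\frac{\alpha_u}{2}\|\by-\bx\|^2 .
\]
Let $s=\card(\param^*)$ be the least number of atoms whose convex hull contains $\param^*$. For an iterate $\param_t\in\Mcal$ put
\[
\bG_t=\nabla F(\param_t),\qquad h_t=F(\param_t)-F(\param^*),\qquad r_t=\|\param_t-\param^*\| .
\]
Optimality gives $\langle\nabla F(\param^*),\param_t-\param^*\rangle\ge0$, so by strong convexity
\begin{equation}\label{eqn:growth}
r_t\le\sqrt{2h_t/\alpha_l}.
\end{equation}

\subsection{Conditional Gradient Method}
\begin{assumption}\label{ass:polytope}
\textbf{(For DICG \cite{GM})} The polytope has the form $\Mcal=\{\bx\in\mathbb R^d:\bx\ge0,\ \bA\bx=\bb\}$, and its vertex set $\Acal$ is contained in $\{0,1\}^d$.
\end{assumption}
We exclude the trivial case in which $\Mcal$ is a point. Thus $D\ge1$ and $\alpha_l\le\alpha_u$.

Call an atom \emph{active} at $\param_t$ if it vanishes on every coordinate on which $\param_t$ vanishes. The \textbf{FW-Atom} $\bv_t^+$ minimizes $\langle\bG_t,\cdot\rangle$ over all atoms, and the \textbf{Away-Atom} $\bv_t^-$ maximizes it over the active atoms. The pairwise gap is
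\[
\Delta_t=\langle\bG_t,\bv_t^--\bv_t^+\rangle\ge0 .
\]

\section{Algorithm Design}

We analyze Robust-DICG as given in \cite{ZLC}. It takes a vertex $\param_0$ and step sizes $\eta_t>0$, and repeats the following for $t=0,1,\dots$
\begin{enumerate}
\item A robust procedure returns an atom $\bvtil_t^+$ and an active atom $\bvtil_t^-$, as estimates of $\bv_t^+$ and $\bv_t^-$.
\item Let $\etatil_t$ be the largest of $1,\frac12,\frac14,\dots$ that does not exceed $\eta_t$.
\item Set $\param_{t+1}=\param_t+\etatil_t(\bvtil_t^+-\bvtil_t^-)$.
\end{enumerate}

\noindent\textbf{Choice of hyper-parameters.} Fix any positive $H_0\ge h_0$, and set
\begin{equation}\label{eqn:steps}
c=\frac{\alpha_l}{\alpha_u sD^2}\le1,\qquad
\Gamma(h)=\min\Big\{1,\sqrt{\frac{sh}{2\alpha_l}}\Big\},\qquad
H_t=\Big(1-\frac c8\Big)^tH_0,\qquad
\eta_t=c\,\Gamma(H_t).
\end{equation}
These step sizes are non-increasing, lie in $(0,1]$, and involve neither $\theta$ nor $\psi$.

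\section{Theoretical Analysis}

We recall RASC, state the stability theorem, and then show that its error term has the right size. All proofs are in the appendices.

\subsection{Robust Atom Selection Condition}
\begin{definition}
\textbf{($(\theta,\psi)$-RASC \cite{ZLC})} For $\theta,\psi\ge0$, the estimates $\bvtil_t^+,\bvtil_t^-$ satisfy the $(\theta,\psi)$-RASC if
\[
\big|\langle\bG_t,\bvtil_t^+-\bvtil_t^-\rangle+\Delta_t\big|\le4\theta r_t+4\psi .
\]
\end{definition}

\subsection{Stability Guarantee for DICG}
\begin{theorem}\label{thm:main}
\textbf{(Stability for DICG)} Let $\Mcal$ satisfy Assumption~\ref{ass:polytope}, and let $F$ be $\alpha_l$-strongly convex and $\alpha_u$-smooth. Run Robust-DICG from any vertex with the step sizes \eqref{eqn:steps}. Assume that the $(\theta,\psi)$-RASC holds at every iteration, with $\theta\le\alpha_l/(16\sqrt s)$. Then for all $t\ge0$ we have $\param_t\in\Mcal$,
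\[
h_t\le\max\Big\{H_t,\ \frac{128\,s\psi^2}{\alpha_l}\Big\},
\qquad\text{and}\qquad
\|\param_t-\param^*\|\le\max\Big\{\Big(1-\frac c{16}\Big)^t\sqrt{\frac{2H_0}{\alpha_l}},\ \frac{16\sqrt s\,\psi}{\alpha_l}\Big\}.
\]
\end{theorem}

The choice $H_0=h_0$ gives \eqref{eqn:corrected}. No speed is lost: the contraction factor claimed in the appendix of \cite{ZLC} is $\sqrt{2/(2-R)}-2R/(2-R)$ with $R=c/32$, and this is at least $1-c/32$. The theorem and its proof also hold when $s$ counts the nonzero entries of $\param^*$, as in \cite{GM}.

\begin{corollary}\label{cor:distance}
\textbf{(Bound in terms of the initial distance)} Let $\Mcal$, $F$ and the robust procedure be as in Theorem~\ref{thm:main}, and let $\param_0\ne\param^*$ be a vertex. There are step sizes, fixed in advance, for which
\[
\|\param_t-\param^*\|\le\Big(1-\frac c{16}\Big)^t\,2D\sqrt{\frac{\alpha_u}{\alpha_l}}\,\|\param_0-\param^*\|+\frac{16\sqrt s\,\psi}{\alpha_l}.
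\]
\end{corollary}

\subsection{Sharpness of the Statistical Error}
The coefficient $2/\alpha_l$ in \eqref{eqn:printed} already fails at $t=0$ when $\psi=0$ and $\alpha_l>2$. The next result deals with the second term.

\begin{proposition}\label{prop:lower}
\textbf{(Lower bound for all step sizes)} Let $s\ge2$ be even, $\alpha>0$ and $0<\psi\le\alpha/(2s)$. There is an instance of \eqref{eqn:problem} on the unit simplex with $\alpha_l=\alpha_u=\alpha$ and $\card(\param^*)=s$, together with a starting vertex and a procedure satisfying the $(0,\psi)$-RASC, such that
\[
\|\param_t-\param^*\|\ge\frac{2\sqrt s\,\psi}{\alpha}\qquad\text{for all }t,
\]
under every step-size rule that keeps the iterates feasible. The same procedure satisfies the $(\frac{\alpha}{2\sqrt s},0)$-RASC.
\end{proposition}

On this instance the right side of \eqref{eqn:printed} tends to $\psi/(\sqrt2\alpha)$, so \eqref{eqn:printed} fails for every $C_3$ and every coefficient of the geometric term. The proposition also shows that neither the error term nor the threshold on $\theta$ in Theorem~\ref{thm:main} can be improved by more than a factor of $8$.

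The discrepancy can be traced in the proof in \cite{ZLC}. A recursion $x_{t+1}\le\rho x_t+e$ is unrolled there with limit $e$ instead of $e/(1-\rho)$. Restoring that factor leads to the order $\sqrt s\psi/\alpha_l$ found here. It does not repair the proof, because the step marked $i$ applies $\sqrt{X^2+Y}\le X+\sqrt Y$ to an $X$ that can be negative. Rates deduced from \eqref{eqn:printed}, such as the regression corollary of \cite{ZLC}, need to be recomputed with the corrected error term.

\newpage
\appendix

\section{Appendix: Stability for DICG}\label{app:main}

\begin{lemma}\label{lem:gap}
\textbf{(Gap bound)} If $\param_t\in\Mcal$, then $h_t\le\Gamma(h_t)\,\Delta_t$.
\end{lemma}
\begin{proof}
Drop the index $t$, and write $\param^*=\sum_{i=1}^s\lambda_i\ba_i$ as a convex combination of atoms. Let $\epsilon_j=(1-\beta_{(j)}/\beta^*_{(j)})_+\in[0,1]$ be the relative shortfall of $\param$ in coordinate $j$, with $\epsilon_j=0$ if $\beta^*_{(j)}=0$. Charge each atom the worst shortfall on its support:
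\[
m_i=\max_j\ \epsilon_j\,a_{i(j)},\qquad
\gamma=\sum_i\lambda_im_i\le1,\qquad
\bq=\sum_i\lambda_im_i\ba_i\le\param^* .
\]
Let $J$ consist of one maximizing $j$ for each $i$, so that $|J|\le s$. (If $s$ counts nonzero entries, let $J$ be the support of $\param^*$.) Bounding each maximum by the sum over $J$ gives
\[
\gamma\le\sum_{j\in J}\epsilon_j\beta^*_{(j)}=\sum_{j\in J}(\beta^*_{(j)}-\beta_{(j)})_+\le\sqrt s\,r .
\]
Since $m_i\ge\epsilon_j$ whenever $a_{i(j)}=1$, we have $q_{(j)}\ge\epsilon_j\beta^*_{(j)}\ge\beta^*_{(j)}-\beta_{(j)}$. Hence $\bp=\param-\param^*+\bq$ satisfies
\[
0\le\bp\le\param,\qquad \bA\bp=\bA\bq=\gamma\bb .
\]
If $\gamma=0$, then $\bp=\param-\param^*$ is a nonnegative vector in the kernel of $\bA$. It is zero because $\Mcal$ is bounded, and we are done. Otherwise $\bp/\gamma$ and $\bq/\gamma$ lie in $\Mcal$, and $\bp/\gamma$ is a convex combination of active atoms because $\bp\le\param$. By strong convexity,
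\[
h+\frac{\alpha_l}2r^2\le\langle\bG,\param-\param^*\rangle=\langle\bG,\bp-\bq\rangle\le\gamma\Delta .
\]
Thus $h\le\Delta$, and also $h\le\sqrt s\,r\Delta-\frac{\alpha_l}2r^2\le s\Delta^2/(2\alpha_l)$. These two bounds give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Feasibility.} We show that $\param_t\in\Mcal\cap\etatil_t\mathbb Z^d$, which is true for $t=0$. If it is true for $t$, every positive entry of $\param_t$ is at least $\etatil_t$. Since $\bvtil_t^-$ is an active $0/1$ vector, $\param_{t+1}\ge0$. Moreover $\bA\param_{t+1}=\bb$ and $\param_{t+1}\in\etatil_t\mathbb Z^d\subseteq\etatil_{t+1}\mathbb Z^d$.

\emph{Descent.} Smoothness and RASC give
\begin{equation}\label{eqn:descent}
h_{t+1}\le h_t-\etatil_t\Delta_t+\etatil_t\Big(4\theta r_t+4\psi+\frac{\alpha_uD^2}{2}\etatil_t\Big).
\end{equation}
Put $H_*=128s\psi^2/\alpha_l$, and assume inductively that $h_t\le H:=\max\{H_t,H_*\}$, as holds for $t=0$. By \eqref{eqn:growth}, $H_*\le H$ and \eqref{eqn:steps} respectively,
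\[
4\theta r_t\le\frac{\alpha_l}{4\sqrt s}\sqrt{\frac{2H}{\alpha_l}},\qquad
4\psi\le4\sqrt{\frac{\alpha_lH}{128s}},\qquad
\frac{\alpha_uD^2}{2}\etatil_t\le\frac{\alpha_l}{2s}\sqrt{\frac{sH}{2\alpha_l}} .
\]
All three right sides equal $\sqrt{\alpha_lH/(8s)}$, which is at most $H/(4\Gamma(H))$. Let $\tau=\etatil_t/\Gamma(H)$, so that $\tau\le c\le1$. Lemma~\ref{lem:gap} gives $\etatil_t\Delta_t\ge\tau h_t$, and \eqref{eqn:descent} becomes
\begin{equation}\label{eqn:recursion}
h_{t+1}\le(1-\tau)h_t+\tfrac34\tau H\le\Big(1-\frac\tau4\Big)H .
\end{equation}
If $H=H_*$, this is at most $H_*$. If $H=H_t$, then $\etatil_t>\eta_t/2$ means $\tau>c/2$, and it is at most $H_{t+1}$. This completes the induction. The distance bound follows from \eqref{eqn:growth} and $\sqrt{1-c/8}\le1-c/16$.
\end{proof}

\section{Appendix: Stability for PCG}\label{app:pcg}

Robust-PCG \cite{ZLC} works with any finite $\Acal$ and stores a convex decomposition of $\param_t$. Its active atoms, which now define $\Delta_t$, are those of positive weight. A step is trimmed if it exceeds the weight of $\bvtil_t^-$. The following by-product is not needed for the results above, and its constants differ from those printed in \cite{ZLC}. Its hypotheses on $C$ and $\mu$ are the inequalities supplied by the constants $C_f^A$ and $\mu_f^A$ of Lacoste-Julien and Jaggi \cite{LJ}.

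\begin{theorem}
\textbf{(Stability for PCG)} Let $F$ be $\alpha_l$-strongly convex. Suppose that $C,\mu>0$ satisfy $h_t\le\Delta_t^2/(2\mu)$ and
\[
F(\param_t+\eta(\ba-\ba'))\le F(\param_t)+\eta\langle\bG_t,\ba-\ba'\rangle+C\eta^2/2
\]
for all feasible steps with $\ba,\ba'\in\Acal$ and $\eta\in[0,1]$. Assume RASC with $\theta\le\frac{2-\sqrt2}{8}\sqrt{\alpha_l\mu}$. Put
\[
c=\min\{1,\mu/C\},\qquad \Gamma(h)=\min\{1,\sqrt{h/(2\mu)}\},\qquad H_t=(1-c/10)^tH_0,
\]
where $H_0\ge h_0$ is positive. With the steps $c\,\Gamma(H_t)$ rounded down to powers of two, $h_t\le\max\{H_t,128\psi^2/\mu\}$ for all $t$.
\end{theorem}
\begin{proof}
By induction the weights at time $t$ are multiples of the rounded step $\etatil_t$, so no step is trimmed. Convexity gives $h_t\le\langle\bG_t,\param_t-\param^*\rangle\le\Delta_t$, and hence $h_t\le\Gamma(h_t)\Delta_t$. Repeat the descent argument with $\mu$ in place of $\alpha_l/s$ and $C$ in place of $\alpha_uD^2$. The second and third error terms are at most $\sqrt{\mu H/8}$, and the first is at most $4-2\sqrt2<\frac65$ times this. So $\frac34$ becomes $\frac45$ in \eqref{eqn:recursion}, which gives $h_{t+1}\le(1-\tau/5)H$. The induction closes as before.
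\end{proof}

\section{Appendix: Proof of Corollary~\ref{cor:distance}}

\begin{proof}
Suppose first that $r_0<1$. Then $\param^*$ is positive wherever $\param_0$ equals $1$, so $\param^*+\delta(\param^*-\param_0)\in\Mcal$ for small $\delta>0$. Optimality gives $\langle\nabla F(\param^*),\param_0-\param^*\rangle\le0$, and smoothness then gives $h_0\le\alpha_ur_0^2/2$. Apply Theorem~\ref{thm:main} with $H_0=\alpha_ur_0^2/2$.

Now suppose that $r_0\ge1$. Use \eqref{eqn:steps} with $H_0=2\alpha_uD^2$, whether or not this exceeds $h_0$, but set $\eta_0=1$. The steps are still non-increasing, so the iterates are feasible. We have
\[
h_0\le\Delta_0,\qquad 4\theta r_0\le\frac{\alpha_uD^2}{4},\qquad
4\psi\le\frac{\alpha_l}{16}+\frac{64\psi^2}{\alpha_l}\le\frac{\alpha_uD^2}{16}+\frac{H_*}{2}.
\]
Since $H_1\ge\frac74\alpha_uD^2$, inequality \eqref{eqn:descent} yields $h_1\le\frac{13}{16}\alpha_uD^2+\frac12H_*\le\max\{H_1,H_*\}$. The induction of Appendix~\ref{app:main} therefore runs from $t=1$. As $\sqrt{2H_0/\alpha_l}\le2D\sqrt{\alpha_u/\alpha_l}\,r_0$, the bound follows for $t\ge1$. It is trivial for $t=0$.
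\end{proof}

\section{Appendix: Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Let $\Mcal$ be the unit simplex in $\mathbb R^s$, and put $\delta=2\psi/\alpha\le1/s$. Let $\param^*$ equal $2/s-\delta$ on the first $s/2$ coordinates and $\delta$ on the last $s/2$. All its entries are positive, so $\card(\param^*)=s$. Take $F(\param)=\frac\alpha2\|\param-\param^*\|^2$ and $\param_0=\bm e_1$. The procedure returns the exact Away-Atom, and chooses $\bvtil_t^+$ to minimize $\langle\bG_t,\cdot\rangle$ among $\bm e_1,\dots,\bm e_{s/2}$ only.

Whatever the step sizes, $\param_t$ vanishes on the second half of the coordinates. So $\param_t-\param^*$ equals $-\delta$ there. Its entries sum to zero, so it has mean $\delta$ on the first half. Consequently
\[
r_t\ge\sqrt s\,\delta=2\sqrt s\,\psi/\alpha .
\]
It remains to check RASC. The gradient $\bG_t=\alpha(\param_t-\param^*)$ equals $-\alpha\delta$ on the second half, and its minimum on the first half is at most $\alpha\delta$. Hence
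\[
0\le\langle\bG_t,\bvtil_t^+-\bvtil_t^-\rangle+\Delta_t=\langle\bG_t,\bvtil_t^+-\bv_t^+\rangle\le2\alpha\delta .
\]
The right side equals $4\psi$, and it is also at most $4\cdot\frac{\alpha}{2\sqrt s}\,r_t$. Both stated forms of RASC follow.
\end{proof}

\end{document}
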